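# Covariance selection under four moments: the sharp trade-off between separation, errors and confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every nonzero correlation among $p$ variables has absolute value at least $k$, and that the standardized variables satisfy $E(Z_i^2Z_j^2)\le\theta(1+2\rho_{ij}^2)$ for a known constant $\theta$. We find, to first order, the least $k$ at which $n$ independent observations suffice to misclassify fewer than $h$ pairs with probability $1-\delta$. It equals
$$(2\theta/n)^{1/2}\left[\log^{1/2}\{p^2/(h\delta)\}+\log^{1/2}\{\min(p^2/h,\,pn)/\delta\}\right],$$
provided that $h\le p^2/64$, $\delta\le1/2$, and $\log\{p^2/(h\delta)\}$ diverges and is $o(n)$. For normal data we determine when a universal threshold attains this value. For normal data with $k$ and $\delta<1/2$ fixed, we also find the sample size needed for exact selection to within an additive constant.

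*Keywords:* Covariance selection, Heavy tails, Large correlation matrix, Minimax lower bound, Misclassification error, Thresholding

## 1. Introduction

Deciding which entries of a covariance matrix vanish is a basic task in high-dimensional statistics, where the dimension $p$ often far exceeds the sample size $n$.

Let $X_1,\dots,X_n$ be independent copies of a $p$-dimensional vector with mean $\mu$, covariance matrix $(\sigma_{ij})$ and possibly singular correlation matrix $\Gamma=(\rho_{ij})$, all unknown. Let $R=(r_{ij})$ be the sample correlation matrix. The target and its universal-threshold estimator are
$$G=\{(i,j):i<j,\ \rho_{ij}\ne0\},\qquad \hat G(t)=\{(i,j):i<j,\ |r_{ij}|\ge t\}.$$
We say that $\Gamma$ has *separation* $k$ if $|\rho_{ij}|\ge k$ on $G$.

Thresholding was studied by Bickel and Levina (2008), El Karoui (2008) and Rothman et al. (2009). Jiang (2013) assumed sub-Gaussian coordinates and $\log p=o(n)$. He proved that $\mathrm{pr}\{\hat G(k/2)=G\}\to1$ if $k^2\ge C_1\log p/n$, with an unspecified $C_1$, and that $\hat G(t)$ cannot improve on this rate.

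The best explicit constant we know of is due to Cai and Liu (2011). Their thresholds adapt to the variance of each entry, and for normal data they allow any $C_1>16$. Their theorem requires either sub-Gaussian tails and $\log p=o(n^{1/3})$, or $p=O(n^c)$ and more than $4c+4$ moments. Zhang and Gao (2026) extended this approach to time series. Avella-Medina et al. (2018) obtained the entrywise rate $(\log p/n)^{1/2}$ under four moments, without a sharp selection constant. Sharp boundaries are known for selecting the nonzero entries of a mean vector; see Butucea et al. (2018) and Gao and Stoev (2020).

We ask how large the separation must be if any estimator may be used, fewer than $h$ misclassified pairs are tolerated, and the probability of failure is at most $\delta$. Section 2 answers this with matching constants, assuming only a known fourth-moment bound. The case $h=1$ removes the exponential moments from Jiang's consistency theorem, at the price of a different estimator, and gives the best $C_1$. For normal data with $\log n=o(\log p)$ and $\log p=o(n)$, it is $(2+\sqrt2)^2\approx11.66$ rather than $16$. Section 3 drops the requirement $\log p=o(n)$ for exact selection from normal data.

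Several tools are borrowed.

- Our estimator forecasts each pair before testing it. The forecasts use the potential $\log\det(I+C)$ of Christiano (2014). Mistake bounds of the order we need are known in online matrix completion (Liu et al., 2020), and we include a short proof.
- The use of a randomly chosen round follows Helmbold and Warmuth (1995). The comparison with an error-free run is the usual analysis of successive decoding, as in Arıkan (2009).
- Our tests use a skewed form of the influence function of Catoni (2012), because two different error exponents must be attained at once. A related argument with two quadratics appears in the work of Nishiyama (2021) on divergences under moment constraints.

## 2. Covariance selection with a prescribed number of errors

For an estimator $\hat G$, possibly randomized, let $\mathrm{Err}(\hat G)=|\hat G\,\triangle\,G|$ be the number of misclassified pairs. Write $X_l=(X_{1l},\dots,X_{pl})^T$ and $Z_i=(X_{i1}-\mu_i)/\sigma_{ii}^{1/2}$. We use two conditions.

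**Condition 1.** For a fixed, known $\theta\ge1$,
$$E(Z_i^2Z_j^2)\le\theta(1+2\rho_{ij}^2),\qquad 1\le i,j\le p.$$

Normal vectors satisfy Condition 1 with $\theta=1$. By the Cauchy–Schwarz inequality it holds whenever $\max_iEZ_i^4\le\theta$. It therefore follows from the single case $r=2$ of the Bernstein condition in Jiang (2013). Let $\mathcal P(\theta,k)$ be the class of laws that satisfy Condition 1 and have separation $k$, and let $\mathcal N(k)$ be its normal members. No sparsity is assumed.

**Condition 2.** The integers $p,h$ and the level $\delta$ may depend on $n$. They satisfy $1\le h\le p^2/64$, $0<\delta\le1/2$ and
$$\Lambda=\log\frac{p^2}{h\delta}\to\infty,\qquad \Lambda/n\to0.$$

For $h=1$ and fixed $\delta$, this amounts to $p\to\infty$ and $\log p/n\to0$. Put
$$a=(2\Lambda)^{1/2},\qquad b=\Big\{2\log\frac{(p^2/h)\wedge(pn)}{\delta}\Big\}^{1/2},\qquad k^*=(\theta/n)^{1/2}(a+b).\tag{1}$$
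Under Conditions 1 and 2 we shall prove the following, each to first order.

(i) Separation $k^*$ is sufficient.

(ii) No estimator succeeds at a smaller separation.

(iii) For normal data, a universal threshold needs separation $2a/n^{1/2}$.

We first describe the estimator. An *item* is a triple $e=(i,j,s)$ with $i<j$ and $s=\pm1$, so there are $p(p-1)$ items. For a matrix $C$ write $C_e=sC_{ij}$. The label of $e$ is $\chi_e=\mathcal I(\Gamma_e>0)$, where $\mathcal I$ is the indicator function. Each item is given two tests $D_e(0),D_e(1)\in\{0,1\}$ of its label. The test $D_e(f)$ is used when the forecast is $f$.

1. Put $m=\lceil p(p-1)/h\rceil$. Draw items $e_1,\dots,e_m$ and an index $\tau\in\{1,\dots,m\}$ uniformly, independently of each other and of the data. Let $\mathcal K_1$ be the set of all $p\times p$ correlation matrices.
2. In round $t=1,\dots,m$, let $C^t$ maximize $\log\det(I+C)$ over $\mathcal K_t$, which is a convex program. Define the forecasts $f_t(e)=\mathcal I(C^t_e>k/2)$ and compute $\hat\chi_t=D_{e_t}\{f_t(e_t)\}$.
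3. If $\hat\chi_t\ne f_t(e_t)$, form $\mathcal K_{t+1}$ by adding the constraint $C_{e_t}\ge k$ when $\hat\chi_t=1$, or $C_{e_t}\le0$ when $\hat\chi_t=0$. If $\hat\chi_t=f_t(e_t)$, or if the new set would be empty, keep $\mathcal K_{t+1}=\mathcal K_t$.
4. Put $(i,j)$ in $\tilde G$ if $D_e\{f_\tau(e)\}=1$ for at least one of the items $e=(i,j,\pm1)$.

In this section $D_e(0)=\phi_e(x,y)$ and $D_e(1)=\phi_e(y,x)$, where $\phi_e$ is the robust test of Lemma 2 in the Appendix.

**Theorem 1.** *Let $0<\eta<1$. There is $k_0=k_0(\theta,\eta)>0$ such that the following holds. If $k\le k_0$, $1\le h\le p^2$, $x,y>0$ and $x+y\le(1-\eta)k(n/\theta)^{1/2}$, then for every law in $\mathcal P(\theta,k)$,*
$$\mathrm{pr}\{\mathrm{Err}(\tilde G)\ge h\}\le230\Big\{\frac{p^2}{h}e^{-x^2/2}+\Big(\frac{p^2}{h}\wedge\frac{p}{k^2}\Big)e^{-y^2/2}\Big\}.\tag{2}$$
*In particular, under Condition 2, $\tilde G$ can be tuned from $(n,p,h,\delta,\theta,\eta)$ alone so that, for $k\ge(1+\eta)k^*$,*
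$$\sup_{\mathcal P(\theta,k)}\mathrm{pr}\{\mathrm{Err}(\tilde G)\ge h\}=o(\delta).$$

This proves (i). The next theorem gives (ii).

**Theorem 2.** *Assume Condition 2, and let $k\le(1-\eta)k^*$ for a fixed $0<\eta<1$. For all large $n$,*
$$\inf_{\hat G}\ \sup_{\mathcal P(\theta,k)}\mathrm{pr}\{\mathrm{Err}(\hat G)\ge h\}>\delta.$$
*If $\delta$ is fixed, the left side tends to $1$. When $\theta=1$, the same holds with $\mathcal N(k)$ in place of $\mathcal P(1,k)$.*

The laws used in the proof are sub-Gaussian. Thus, to first order, heavy tails cost nothing beyond the factor $\theta$. Finally, we have (iii).

**Theorem 3.** *Assume Condition 2 and fix $0<\eta<1$.*

*(a) If $k\ge(1+\eta)2a/n^{1/2}$, there is a threshold $t$ with $\sup_{\mathcal N(k)}\mathrm{pr}[\mathrm{Err}\{\hat G(t)\}\ge h]=o(\delta)$.*

*(b) If $k\le(1-\eta)2a/n^{1/2}$, then for all large $n$ there is a law in $\mathcal N(k)$ under which $\mathrm{pr}[\mathrm{Err}\{\hat G(t)\}\ge h]>\delta$ for every $t>0$. If $\delta$ is fixed, these laws satisfy $\mathrm{pr}[\min_t\mathrm{Err}\{\hat G(t)\}\ge h]\to1$.*

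For normal data, a universal threshold is therefore first-order optimal exactly when $b/a\to1$. This holds whenever $h\ge p/n$. Section 4 shows the size of the loss for smaller $h$.

## 3. Extension to a fixed separation

When $k$ is fixed, the critical sample size is of order $\log p$, and Condition 2 fails. For normal data we can then determine the minimax probability of error
$$\mathcal R_n(p,k)=\inf_{\hat G}\sup_{\mathcal N(k)}\mathrm{pr}(\hat G\ne G)$$
up to factors that depend only on $k$. Let $\zeta=\operatorname{artanh}k$ and
$$T_n(x)=\frac{\int_x^\infty\cosh^{2-n}z\,dz}{\int_{-\infty}^\infty\cosh^{2-n}z\,dz},\qquad \Psi=\min_{0\le x\le\zeta}\{p^2T_n(x)+p\,T_n(\zeta-x)\}.$$
Here $T_n$ is the tail function of $\operatorname{artanh}r_{ij}$ when $\rho_{ij}=0$. The largest null correlation in this regime was studied by Cai and Jiang (2012).

**Theorem 4.** *For all $n\ge3$, $p\ge2$ and $0<k<1$,*
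$$\frac{(1-k)^{1/2}}{34}\,(\Psi\wedge1)\le\mathcal R_n(p,k)\le\frac{56}{k^2}\,\Psi.\tag{3}$$
*The upper bound is achieved by an estimator that uses the data only through $R$. In particular, fix $k$ and $0<\delta<1/2$. As $p\to\infty$, the least $n\ge3$ with $\mathcal R_n(p,k)\le\delta$ is $n_0+O(1)$, where $n_0$ is the real solution of*
$$\operatorname{arcosh}\{(p^2/\sqrt{n_0})^{1/n_0}\}+\operatorname{arcosh}\{(p/\sqrt{n_0})^{1/n_0}\}=\zeta.\tag{4}$$

The second term of $\Psi$ carries the factor $p$, although $G$ may contain all $p(p-1)/2$ pairs.

## 4. Numerical illustration

The numbers below are evaluations of the theorems, not simulations. Take normal data, fixed $\delta$, $\log p=o(n)$, $\log n/\log p\to\gamma\in[0,1]$ and $k=C(\log p/n)^{1/2}$.

By Theorems 1 and 2, exact selection is possible for $C>2+(2+2\gamma)^{1/2}$. For smaller $C>0$, the least number of errors that can be guaranteed with probability $1-\delta$ is $p^{e(C)+o(1)}$, where
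$$e(C)=2-\tfrac12\big[\max\{C/2,\ C-(2+2\gamma)^{1/2}\}\big]^2.$$
By Theorem 3, the exponent for a universal threshold is $2-C^2/8$ for $C<4$.

Table 1: Exponent of $p$ in the number of misclassified pairs.

| $C$ | 2.5 | 3 | 3.25 | 3.5 | 3.75 |
|---|---|---|---|---|---|
| Best universal threshold | 1.219 | 0.875 | 0.680 | 0.469 | 0.242 |
| Optimal, $\gamma=1/2$ | 1.219 | 0.875 | 0.680 | 0.437 | no errors |
| Optimal, $\gamma=0$ | 1.219 | 0.743 | 0.315 | no errors | no errors |

For the fixed separation $k=0.3$, equation (4) gives $n_0/\log p\to122.2$, to one decimal place. The union bound for a single threshold requires $167.7\log p$ observations.

## Appendix A. Technical details

Throughout, $g(u)=u/(1+u)$ for $u\ge0$. This function is increasing and subadditive.

**Lemma 1.** *Let $Y_1,\dots,Y_\nu$ be independent copies of $Y$, with $EY^2<\infty$. Given $V,x_0,x_1>0$ and a real $c$, put*
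$$\Delta=(x_0+x_1)(V/\nu)^{1/2},\qquad \kappa=\Delta(EY^2/V-1)_+/3.$$
*There is a test $\phi$, determined by $(\nu,V,x_0,x_1,c)$, such that*
$$\mathrm{pr}(\phi=1)\le e^{-x_0^2/2}\ \text{ if }EY+\kappa\le c,\qquad \mathrm{pr}(\phi=0)\le e^{-x_1^2/2}\ \text{ if }EY-\kappa\ge c+\Delta.$$

**Proof.** Put $\lambda_i=x_i/(\nu V)^{1/2}$, $A=(2\lambda_0+\lambda_1)/3$ and $B=(\lambda_0+2\lambda_1)/3$. Then $A+B=\lambda_0+\lambda_1=\Delta/V$. The quadratics
$$Q_0(u)=1+\lambda_0u+\lambda_0Au^2/2,\qquad Q_1(u)=1-\lambda_1u+\lambda_1Bu^2/2$$
are positive, because $\lambda_0<2A$ and $\lambda_1<2B$. Direct expansion gives
$$\frac{d}{du}\Big(\frac{\log Q_0}{\lambda_0}+\frac{\log Q_1}{\lambda_1}\Big)=\frac{(1+Au)Q_1-(1-Bu)Q_0}{Q_0Q_1}=\frac{AB(\lambda_0+\lambda_1)u^3}{2Q_0Q_1}.$$
The function being differentiated thus has its minimum, zero, at $u=0$. Hence $\psi=\lambda_0^{-1}\log Q_0$ satisfies $e^{\lambda_0\psi}=Q_0$ and $e^{-\lambda_1\psi}\le Q_1$. Define
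$$\phi=\mathcal I\Big\{\nu^{-1}\sum_l\psi(Y_l)>c+V(\lambda_0+A)/2\Big\}.$$

Both $A/2$ and $B/2$ are at most $\Delta/(3V)$. So in the first case $EQ_0(Y)\le\exp\{\lambda_0(c+AV/2)\}$, and in the second $EQ_1(Y)\le\exp\{-\lambda_1(c+\Delta-BV/2)\}$. Markov's inequality bounds the two error probabilities by $\exp(-\nu V\lambda_0^2/2)$ and $\exp(-\nu V\lambda_1^2/2)$. ∎

**Lemma 2.** *Assume Condition 1 and let $0<\eta<1$. There is $k_0(\theta,\eta)>0$ such that, if $k\le k_0$, $x_0,x_1>0$ and $x_0+x_1\le(1-\eta)k(n/\theta)^{1/2}$, each item $e$ has a test $\phi_e=\phi_e(x_0,x_1)$ with*
$$\mathrm{pr}(\phi_e=1)\le5e^{-x_0^2/2}\ \text{ if }\Gamma_e\le0,\qquad \mathrm{pr}(\phi_e=0)\le5e^{-x_1^2/2}\ \text{ if }\Gamma_e\ge k.$$

**Proof.** If $nk^2<1$, both bounds exceed $1$, so assume $nk^2\ge1$. Choose $0<\varepsilon<1/2$ with
$$(1-\eta)\{(1+\varepsilon)/(1-2\varepsilon)\}^{1/2}\le1-\eta/2.$$
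Implied constants below depend only on $\theta$ and $\eta$, and $k_0$ is taken sufficiently small.

From the first $\lceil\varepsilon n\rceil$ observations form $J=\lceil4nk^2\rceil$ disjoint blocks of equal size $L\ge\varepsilon/(6k^2)\ge3$. Let $\hat\mu_i$ be the median of the block means of coordinate $i$, and $\hat\sigma_{ii}$ the median of its unbiased block variances. On the standardized scale these block statistics have variances at most $1/L$ and $3\theta/L$. By Chebyshev's inequality, each is within $O(k)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy except with probability $e^{-J/8}\le e^{-nk^2/2}$.

Let $e=(i,j,s)$. Outside an event of probability $4e^{-nk^2/2}$, all four medians for coordinates $i,j$ are accurate. Condition on such values. The remaining $\nu\ge(1-2\varepsilon)n$ observations give independent, identically distributed variables
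$$Y_l=s(X_{il}-\hat\mu_i)(X_{jl}-\hat\mu_j)/(\hat\sigma_{ii}\hat\sigma_{jj})^{1/2}.$$
They are distributed as $Y=sw(Z_i-u_i)(Z_j-u_j)$, with constants $w=1+O(k)$ and $u_i,u_j=O(k)$. Therefore
$$EY=w\Gamma_e+O(k^2),\qquad EY^2\le\theta(1+2\Gamma_e^2)+O(k).$$

Let $\phi_e$ be the test of Lemma 1 with $V=(1+\varepsilon)\theta$ and $c=\eta k/4$. Set $\phi_e=0$ if a variance estimate vanishes. Then $\Delta\le(1-\eta/2)k$ and $\kappa\le k|\Gamma_e|$. If $\Gamma_e\le0$,
$$EY+\kappa\le-(w-k)|\Gamma_e|+O(k^2)\le c.$$
If $\Gamma_e\ge k$, then $EY-\kappa\ge k-O(k^2)\ge c+\Delta$. Since $x_0^2,x_1^2\le nk^2$, Lemma 1 completes the proof. ∎

The following proposition yields the upper bounds in Theorems 1 and 4. It allows arbitrary dependence between the tests.

**Proposition 1.** *Let $\Gamma$ have separation $k$. Suppose that, for every item $e$,*
$$\mathrm{pr}\{D_e(\chi_e)\ne\chi_e\}\le\alpha,\qquad \mathrm{pr}\{D_e(1-\chi_e)\ne\chi_e\}\le\beta.$$
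*Then, with $M=23p/k^2$,*
$$\mathrm{pr}\{\mathrm{Err}(\tilde G)\ge h\}\le2\{m\alpha+(m\wedge M)\beta\}.$$

**Proof.** Consider the *ideal run*, which uses the same random draws but replaces $\hat\chi_t$ by $\chi_{e_t}$. Its forecasts $f_t^*$ depend only on $\Gamma$ and $e_1,\dots,e_{t-1}$. Its feasible sets are compact and convex, and they all contain $\Gamma$.

We first show that $f_t^*(e_t)\ne\chi_{e_t}$ in at most $M$ rounds. On correlation matrices, $\Phi(C)=\log\det(I+C)$ is strictly concave and takes values in $[0,p\log2]$. Let $C,C'$ be the maximizers before and after a wrong forecast on $(i,j,s)$, and put $H=C'-C$. The new constraint forces $|H_{ij}|\ge k/2$.

For $0\le u\le1$, the matrix $A_u=I+C+uH$ is positive definite with diagonal entries $2$. Hence $|H_{ij}|\le2\|A_u^{-1/2}HA_u^{-1/2}\|_F$, and
$$\frac{d^2}{du^2}\Phi(C+uH)=-\|A_u^{-1/2}HA_u^{-1/2}\|_F^2\le-k^2/16.$$
The first derivative at $u=0$ is nonpositive, since $C$ is optimal over a convex set containing $C'$. Thus $\Phi(C')\le\Phi(C)-k^2/32$. There are therefore at most $32p\log2/k^2\le M$ wrong forecasts.

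Let $\mathcal E_t$ be the event $D_{e_t}\{f_t^*(e_t)\}\ne\chi_{e_t}$. Given the draws, the ideal run is nonrandom, so
$$\sum_{t=1}^m\mathrm{pr}(\mathcal E_t)\le m\alpha+(m\wedge M)\beta=:\pi.$$
If no $\mathcal E_t$ occurs, induction on $t$ shows that the actual and ideal runs coincide. They therefore differ with probability at most $\pi$.

Let $N$ count the items $e$ with $D_e\{f_\tau^*(e)\}\ne\chi_e$. The item $e_t$ is uniform and independent of the pair formed by the data and $f_t^*$. Consequently
$$EN=\frac{p(p-1)}{m}\sum_{t=1}^m\mathrm{pr}(\mathcal E_t)\le h\pi,$$
and $\mathrm{pr}(N\ge h)\le\pi$. When the two runs coincide, $\mathrm{Err}(\tilde G)\le N$. ∎

**Lemma 3.** *Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^\nu$, $\nu\ge2$, and put $S_\nu(x)=\mathrm{pr}(U_1^TU_2>x)$.*

*(a) For any $K$ distinct pairs $i<j$ and any Borel set $B$, the probability that $U_i^TU_j\in B$ for some such pair is at least $g\{K\,\mathrm{pr}(U_1^TU_2\in B)\}$.*

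*(b) For $\nu\ge4$ and $x\ge0$, $S_\nu(x)\le Ce^{-(\nu-3)x^2/2}$ with an absolute constant $C$. Under Condition 2, if $\nu\asymp n$ and $0\le x=O\{(\Lambda/n)^{1/2}\}$, then $\log S_\nu(x)=-\nu x^2/2+o(\Lambda)$.*

**Proof.** By rotation invariance the inner products are pairwise independent. The number $N$ of them in $B$ thus has $\operatorname{var}N\le EN$, and $\mathrm{pr}(N>0)\ge(EN)^2/EN^2\ge g(EN)$.

The density of $U_1^TU_2$ is $c_\nu(1-u^2)^{(\nu-3)/2}$, with $c_\nu\asymp\nu^{1/2}$. The upper bound in (b) follows from $1-u^2\le e^{-u^2}$. Integration over $[x,x+\nu^{-1/2}]$ gives $\log S_\nu(x)\ge-\nu x^2/2-O(\Lambda^{1/2}+\Lambda^2/n)$. ∎

**Lemma 4.** *Let $q_\rho$ be the density of $\operatorname{artanh}r$ for $n\ge3$ bivariate normal observations with correlation $\rho\in[0,1)$. Then $q_0(z)\propto\cosh^{2-n}z$, and for every real $v$,*
$$\frac1{1.2}\le\frac{q_\rho(\operatorname{artanh}\rho+v)}{q_0(v)\,(1+\rho\tanh v)^{1/2}}\le1.2.$$

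**Proof.** By Hotelling (1953), the density of $r$ is
$$c_n(1-\rho^2)^{(n-1)/2}(1-r^2)^{(n-4)/2}(1-\rho r)^{3/2-n}\,{}_2F_1\{\tfrac12,\tfrac12;n-\tfrac12;(1+\rho r)/2\},$$
where $c_n$ depends only on $n$. The last factor lies between $1$ and ${}_2F_1(\frac12,\frac12;\frac52;1)=3\pi/8<1.2$. Substitute $r=\tanh(\operatorname{artanh}\rho+v)$. The other factors, together with the Jacobian, become $c_n(1+\rho\tanh v)^{1/2}\cosh^{2-n}v$. ∎

For an item $e=(i,j,s)$ put $z_e=s\operatorname{artanh}r_{ij}$. For normal data with separation $k=\tanh\zeta$, and $0\le t\le\zeta$, Lemma 4 and sign symmetry give
$$\mathrm{pr}(z_e>t)\le1.2\,T_n(t)\ \text{ if }\chi_e=0,\qquad \mathrm{pr}(z_e\le t)\le1.2\,T_n(\zeta-t)\ \text{ if }\chi_e=1.\tag{A.1}$$
These bounds hold trivially when $|\rho_{ij}|=1$.

**Proof of Theorem 1.** By Lemma 2, Proposition 1 applies with $\alpha=5e^{-x^2/2}$ and $\beta=5e^{-y^2/2}$. Since $m\le2p^2/h$, this gives (2).

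The classes $\mathcal P(\theta,k)$ shrink as $k$ grows, so for the second statement we may take $k=(1+\eta)k^*$. Then $k\to0$, and eventually $p/k^2\le pn$. Apply (2) with $x=a+\eta a/4$, $y=b+\eta a/4$, and with $\eta$ replaced by the solution $\eta'$ of $(1-\eta')(1+\eta)=1+\eta/2$. The right side is at most $460\,\delta\exp(-\eta^2\Lambda/16)=o(\delta)$. ∎

**Proof of Theorem 2.** We may take $k=(1-\eta)k^*$, so that $k^2\asymp\Lambda/n$. Fix $\varepsilon>0$ with
$$(1-\varepsilon)(1-2\eta/3)>(1+\varepsilon)^2(1-\eta),\tag{A.2}$$
and put $\beta=(1+\varepsilon)k$.

*Step 1: the prior.* Let $P=\lfloor p/2\rfloor$ and define
$$v_1=(2h)\wedge P,\qquad v_2=\lceil2h/v_1\rceil,\qquad q=\lfloor P/v_1\rfloor,\qquad \ell=\lfloor P/v_2\rfloor,$$
$$d=q\wedge\lceil n/\Lambda^2\rceil,\qquad u=\lfloor q/d\rfloor.$$
These are positive integers, because $2h\le P^2$. Treating the cases $2h\le P$ and $2h>P$ separately gives $\ell\asymp p\wedge(p^2/h)$ and $\ell q\asymp p^2/h$. Hence, for an absolute $c>0$,
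$$\ell du\asymp p^2/h,\qquad \ell d\ge c\{(p^2/h)\wedge(pn)\}/\Lambda^2,\qquad \ell/\delta\ge ce^{\Lambda/2},\qquad dk^2\to0.\tag{A.3}$$

Split $\{1,\dots,du\}$ into $d$ groups of size $u$. A *slot* consists of one group and one index $j\le\ell$. Draw $\omega\in\{0,1\}^{du\times\ell}$ independently over the $\ell d$ slots. With probability $1/2$ a slot is empty, meaning that all its entries $\omega_{ij}$ vanish. Otherwise exactly one of its entries, chosen uniformly, equals $1$.

Let $F$, $\xi_i$ and $w_j$ be independent standard normal variables, and put
$$W_j=\beta\sum_i\omega_{ij}\xi_i+(2k)^{1/2}F+w_j.$$
Form a $p$-vector from $v_1$ identical copies of each $\xi_i$, $v_2$ identical copies of each $W_j$, and independent standard normal variables in the remaining places.

Uniformly in $\omega$, $\operatorname{var}W_j\to1$. Also $\operatorname{cov}(\xi_i,W_j)=\beta\omega_{ij}$ and $\operatorname{cov}(W_j,W_{j'})\ge2k$. So the vector has separation $k$ for large $n$. Multiply it by $\theta^{1/2}B$, where $B$ is an independent Bernoulli variable with mean $1/\theta$. The correlations are unchanged, and Condition 1 holds with equality. The law is normal if $\theta=1$.

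*Step 2: reduction.* Each $\omega_{ij}$ is the common label of $v_1v_2\ge2h$ pairs. If $\mathrm{Err}(\hat G)<h$, majority votes therefore recover $\omega$ exactly.

Reveal $B$ and $F$ for every observation. With probability tending to $1$, at most $\nu=\lceil n/\theta+n^{2/3}\rceil$ observations have $B=1$, and the others carry no information on $\omega$. The minimax risk is thus at least $1-o(1)$ times the Bayes probability of error for recovering $\omega$ from $\nu$ observations of $(F,\xi,W)$. A Bayes rule selects a posterior mode, so it fails whenever some change to the true $\omega$ increases the posterior.

*Step 3: changing one entry.* Regard $\xi_i$ and $w_j$ as vectors in $\mathbb R^\nu$, and let $c_{ij}$ be the cosine of the angle between them. Let $\mathcal A$ be the event that all their squared lengths lie in $[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$. There are $e^{O(\Lambda)}$ vectors and $\Lambda=o(\nu)$, so the chi-square tail bound gives $\mathrm{pr}(\mathcal A)\to1$. The lengths, the directions and $\omega$ are independent.

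Switching on an entry $(i,j)$ in an empty slot changes the log posterior by
$$\beta\xi_i^Tw_j-\beta^2\|\xi_i\|^2/2-\log u.$$
Switching off an entry equal to $1$ changes it by
$$-\beta\xi_i^Tw_j-\beta^2\|\xi_i\|^2/2+\log u.$$
Put $x=(1-\eta/3)a(\theta/n)^{1/2}$ and $y=(b-\eta a/3)_+(\theta/n)^{1/2}$. By (A.2), $(1-\varepsilon)(x+y)>(1+\varepsilon)\beta$. Hence at least one of the following nonrandom inequalities holds:
$$(1-\varepsilon)\nu\beta x>(1+\varepsilon)\nu\beta^2/2+\log u,\tag{A.4}$$
$$(1-\varepsilon)\nu\beta y>(1+\varepsilon)\nu\beta^2/2-\log u.\tag{A.5}$$
Let $\pi_n=\mathrm{pr}\{\mathrm{Bin}(\ell d,1/2)\ge\ell d/3\}$, so that $\pi_n\ge1/2$.

Under (A.4), the Bayes rule fails on $\mathcal A$ if $c_{ij}>x$ for some entry of an empty slot. With probability $\pi_n$ there are at least $\ell du/3$ such entries. By (A.3) and Lemma 3(b),
$$\ell du\,S_\nu(x)/\delta\ge\exp[\{1-(1-\eta/3)^2-o(1)\}\Lambda]\to\infty.$$

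Under (A.5), the rule fails on $\mathcal A$ if $c_{ij}<-y$ for some entry equal to $1$. With probability $\pi_n$ there are at least $\ell d/3$ such entries. If $y>0$, then
$$\ell d\,S_\nu(y)/\delta\ge\exp\{b^2/2-(b-\eta a/3)^2/2-o(\Lambda)\}\ge\exp\{\eta^2\Lambda/9-o(\Lambda)\}\to\infty.$$
If $y=0$, the left side is at least $\ell/(2\delta)$, which also diverges.

By Lemma 3(a), the minimax risk is therefore at least $\{1-o(1)\}\pi_n\,g(\delta L_n)$ for some $L_n\to\infty$. Along a subsequence with $\delta\to0$, the ratio of this bound to $\delta$ diverges. Along a subsequence with $\delta$ bounded away from $0$, (A.3) gives $\ell\to\infty$, so $\pi_n\to1$ and the bound tends to $1$. Every subsequence has a further subsequence of one of these two kinds, which proves the theorem. ∎

**Proof of Theorem 3.** In both parts we may assume equality in the condition on $k$.

(a) Take $t=\tanh(\zeta/2)$, where $\zeta=\operatorname{artanh}k$, so that $t\sim k/2$. A null pair is misclassified with probability $2T_n(\zeta/2)=2S_{n-1}(t)$. By (A.1), the same number bounds the error probability of any other pair. Markov's inequality and Lemma 3(b) give
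$$\mathrm{pr}[\mathrm{Err}\{\hat G(t)\}\ge h]\le(p^2/h)S_{n-1}(t)=\delta\exp[\{1-(1+\eta)^2+o(1)\}\Lambda]=o(\delta).$$

(b) It suffices to treat $\eta\le1/4$. Put $x=(1-\eta/2)a/n^{1/2}$, so that $x/k$ is a constant in $(1/2,7/12]$. Let $v=\lceil h^{1/2}\rceil$ and $q=\lfloor p/(2v)\rfloor\ge2$. Then $K=\binom q2\asymp p^2/h$, and Lemma 3(b) gives
$$L_n:=K\{S_{n-1}(x)-S_{n-1}(k)\}/\delta\to\infty.$$

Take independent standard normal $F,\xi_i,w_i$, $1\le i\le q$, and put $W_i=k^{1/2}F+(1-k)^{1/2}w_i$. Use $v$ identical copies of each $\xi_i$ and each $W_i$, and fill the other coordinates with independent normal variables. This law is in $\mathcal N(k)$. Misclassifying one pair of distinct variables produces $v^2\ge h$ errors.

Let $\mathcal E_0$ be the event that some sample correlation among the $\xi_i$ exceeds $x$. Let $\mathcal E_1$ be the event that some sample correlation among the $W_i$ has absolute value below $k/2$. Every $t\le k/2$ makes at least $h$ errors on $\mathcal E_0$, and every $t>k/2$ does so on $\mathcal E_1$. Lemma 3(a) gives $\mathrm{pr}(\mathcal E_0)\ge g(\delta L_n)$.

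After centring, the samples of $F$ and the $w_i$ are independent standard normal vectors in dimension $n-1$. Fix a small $\varepsilon>0$. Consider the event that their squared lengths all lie within a factor $1\pm\varepsilon$ of $n-1$, and that $|\cos(F,w_i)|\le\varepsilon k^{1/2}$ for all $i$. Its complement has probability $O(qe^{-c\varepsilon^2nk})$. This is $o(\delta)$, because $nk/\Lambda\to\infty$.

On this event, if $\cos(w_i,w_j)\in(-k,-x)$, the sample correlation of $W_i$ and $W_j$ equals
$$k+\cos(w_i,w_j)+O(\varepsilon k+k^2).$$
Its absolute value is below $k/2$ when $\varepsilon$ is small and $n$ is large. Lemma 3(a) now gives $\mathrm{pr}(\mathcal E_1)\ge g(\delta L_n)-o(\delta)$.

By the subsequence argument used for Theorem 2, both probabilities eventually exceed $\delta$. If $\delta$ is fixed, both tend to $1$. ∎

**Proof of Theorem 4.** *Upper bound.* Let $x$ attain the minimum defining $\Psi$. Run the estimator with $h=1$ and
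$$D_e(0)=\mathcal I(z_e>x),\qquad D_e(1)=\mathcal I(z_e>\zeta-x).$$
By (A.1), Proposition 1 applies with $\alpha=1.2T_n(x)$ and $\beta=1.2T_n(\zeta-x)$. The probability of error is at most $56k^{-2}\Psi$.

*Lower bound.* Let $s=\lceil p/4\rceil$. Choose a size $s-1$ or $s$ with equal probabilities, and let $G$ be a uniform matching of that size on $\{1,\dots,p\}$. Put $\rho_{ij}=k$ on $G$ and $\rho_{ij}=0$ for the other pairs. Let $\lambda$ be the ratio of the prior probability of a matching of size $s$ to that of a matching of size $s-1$.

The sample of coordinate $i$ is determined by its mean, the logarithm of its centred length, and its centred direction $U_i$. The direction lies on the unit sphere of an $(n-1)$-dimensional space. Give the $\mu_i$ independent uniform priors on $[-A',A']$, and the $\log\sigma_{ii}^{1/2}$ independent uniform priors on $[-A,A]$. Let first $A'\to\infty$ and then $A\to\infty$.

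Given the standardized data and the scales, the sample means are translates of the $\mu_i$. Given the standardized data, the log lengths are translates of the $\log\sigma_{ii}^{1/2}$. A fixed translation changes these uniform laws by $o(1)$ in total variation. By dominated convergence, the joint law of $G$ and the data is within $o(1)$ of one in which the means and lengths are independent of $(G,U_1,\dots,U_p)$. So $\mathcal R_n(p,k)$ is at least the Bayes risk based on the directions alone.

Put $z_{ij}=\operatorname{artanh}(U_i^TU_j)$ and $L=q_k/q_0$. By rotation invariance, the likelihood of the directions relative to independent uniform directions is $\prod_{(i,j)\in G}L(z_{ij})$. Let $B=\{z:\lambda L(z)>1\}$. Take a posterior mode, breaking ties in favour of smaller matchings. This Bayes rule fails in each of two cases:

- $|G|=s$ and some edge has $z_{ij}\notin B$;
- $|G|=s-1$ and some pair of unmatched vertices has $z_{ij}\in B$.

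In the first case there are $s\ge p/4$ independent edges. In the second there are $K=\binom{p-2s+2}{2}\ge p^2/16$ pairs. The second moment bound in Lemma 3(a), and the subadditivity of $g$, give
$$\mathcal R_n(p,k)\ge\tfrac12\,g\Big(s\int_{B^c}q_k+K\int_Bq_0\Big).$$
By Lemma 4, $q_k(z)\ge(1-k)^{1/2}q_0(z-\zeta)/1.2$. The argument of $g$ is thus at least
$$\frac{(1-k)^{1/2}}{16}\int\min\{p^2q_0(z),\ p\,q_0(z-\zeta)\}\,dz.$$
The ratio $q_0(z-\zeta)/q_0(z)$ is increasing and equals $1$ at $\zeta/2$. Hence the integral equals $p^2T_n(x)+pT_n(\zeta-x)$ for some $x\in(\zeta/2,\infty]$. This is at least $\Psi$ if $x\le\zeta$, and at least $p/2$ otherwise. Therefore
$$\mathcal R_n(p,k)\ge\tfrac12\,g\big[(1-k)^{1/2}\{\Psi\wedge(p/2)\}/16\big].\tag{A.6}$$
Since $p/2\ge1$ and $g(u)\ge16u/17$ for $u\le1/16$, the lower bound in (3) follows.

*Sample size.* The left side of (4) is decreasing in $n_0\in[1,p^2]$, and for large $p$ it takes the value $\zeta$ exactly once. Call its two terms $x_0$ and $y_0$. As $p\to\infty$ we have $n_0\to\infty$, and $p^{1/n_0}$ converges to the solution $u>1$ of $\operatorname{arcosh}u^2+\operatorname{arcosh}u=\zeta$. So $x_0$ and $y_0$ have positive limits.

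Uniformly on compact subsets of $(0,\infty)$, $T_n(x)\asymp n^{-1/2}\cosh^{-n}x$. Let $n=\lfloor n_0\rfloor+j$ for a fixed integer $j$. For large $p$,
$$p^2T_n(x_0)\asymp\cosh^{-j}x_0,\qquad pT_n(y_0)\asymp\cosh^{-j}y_0,$$
with constants depending only on $k$. The number $\Psi$ is at most the sum of these two quantities. It is at least their minimum, because every $x$ satisfies $x\le x_0$ or $\zeta-x\le y_0$.

For a sufficiently large fixed $j$, (3) therefore gives $\mathcal R_n(p,k)\le\delta$ for all large $p$. For a sufficiently negative fixed $j$, (A.6) gives $\mathcal R_n(p,k)>\delta$, since $\delta<1/2$. As $\mathcal R_n(p,k)$ is nonincreasing in $n$, the theorem follows. ∎
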